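\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Limits of Local Prediction-Powered Inference\\ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local prediction-powered inference corrects a predictor at a point $x\in\R^p$ by a local linear fit to its residuals.
We determine, with exact constants as $p\to\infty$, how far this can be improved when the prediction error has a Lipschitz gradient.
Take a uniform design, a fixed noise level and $n$ labels with $\log n=o(p^2)$.
If coverage is required given the covariates, the local linear interval for the function value is asymptotically the shortest possible, whatever the number of unlabeled samples.
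If coverage is only required on average over the covariates, it can be halved, and no more.
The two optimal lengths agree if and only if $\log n/p^2\to\infty$.
We also find the optimal diameters of confidence regions for the gradient, and show that under conditional coverage every linear method loses a factor of at least $p^{1/4-o(1)}$.
The main tool is a sharp construction of functions with Lipschitz gradient that vanish on an entire random sample.
\end{abstract}

\section{Introduction}\label{sec:intro}
In many applications one needs the value and the gradient of a regression function at a single point. Labels are expensive, while a trained predictor is already available. The labeled data follow
\begin{equation*}
Y_i=m(X_i)+\varepsilon_i,\qquad X_i\in\R^p,\quad \varepsilon_i\sim N(0,\sigma^2),\quad i\in[n].
\end{equation*}
Gu and Xia \cite{gu} adapted prediction-powered inference (PPI) \cite{ppi} to this problem. They smooth a predictor $F$ on unlabeled data and subtract a \emph{rectifier}, the local linear fit to $F(X_i)-Y_i$. This gives a confidence interval for $m(x)$ and a confidence ellipsoid for $\nabla m(x)$. They single out the case where $p$ is large and few labels fall in the window.

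We ask how much smaller these sets could be in that case. Rates of convergence say little here, since multiplying $n$ by any power of $p$ changes the bandwidth by a factor tending to one. The answer lies in the leading constants.

Suppose that $\nabla(F-m)$ is $L$-Lipschitz, and let $R$ be the critical window radius defined in \eqref{equ:radii}. For a uniform design, fixed $\sigma$ and $L$, and $\log n=o(p^2)$, our results are as follows, up to factors $1+o(1)$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Length for $m(x)$ & Diameter for $\nabla m(x)$\\
\midrule
Local linear rectifier, conditional coverage & $LR^2$ & $\ge p^{1/4-o(1)}LR$\\
Best procedure, conditional coverage & $LR^2$ & $2LR$\\
Best procedure, marginal coverage & $LR^2/2$ & $\sqrt2\,LR$\\
\bottomrule
\end{tabular}
\end{center}

The main difficulty is the lower bound in the second row. Take $L=1$ and $\sigma=0$, so that the nearest label is at distance about $R$. The usual least favorable function is a bump inside the empty ball, and such a bump has height at most $R^2/4$. A function of height close to $R^2/2$ must instead cross zero steeply at the nearest labels. It then enters a region containing exponentially many further labels, and it must vanish at all of them without exceeding the curvature bound. We show that this is possible.

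Section \ref{sec:rel} reviews earlier work. Section \ref{sec:theo} states the results, Section \ref{sec:num} evaluates them for a uniform design, and Section \ref{sec:con} concludes. The proofs are in Appendix \ref{app}.

\section{Related Works}\label{sec:rel}
\subsection{Multivariable Local Linear Regression}
Fan \cite{fan93} and Fan et al.\ \cite{fan97} proved that local linear regression is asymptotically minimax among linear estimators in fixed dimension. Their class bounds the Taylor remainder at $x$ only. Its least favorable function is a truncated paraboloid, whose kink is not allowed under a bound on the second derivative.

For general convex classes, Donoho \cite{donoho} and Armstrong and Koles\'ar \cite{ak18} reduce optimal inference to a modulus of continuity. Under a second derivative bound, this shows that local linear intervals are nearly efficient when $p=1$ \cite{ak20}. For $p>1$, Imbens and Wager \cite{iw} compute the optimal weights numerically, given the design. Young, Shah and Samworth \cite{yss} obtain minimax constants that match in a low-smoothness limit. Work on random information \cite{hinrichs} gives orders of convergence for recovery from random points. We know of no earlier evaluation of the minimax constant for a Lipschitz gradient as $p\to\infty$, conditional or marginal.

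We use the extension theorem of Wells and Le Gruyer \cite{wells,legruyer,alm}, which was applied to regression in \cite{gustafson}. We express it through weighted balls, a viewpoint borrowed from Edelsbrunner's skin surfaces \cite{edels}.

\subsection{Prediction-Powered Inference}
Sui et al.\ \cite{sui} give pointwise minimax rates for prediction-powered conditional inference, up to logarithms. Li and Zhang \cite{lizhang} and Zhou \cite{zhou} give minimax rates for regression assisted by a black-box predictor. These results do not identify leading constants, so they cannot separate the rows of the table above.

Theorem 3 of \cite{gu} asserts that local PPI has strictly smaller covariance than local linear regression. That statement needs further conditions, since the two estimators coincide when $F$ is affine. We do not use it.

\section{Theory}\label{sec:theo}
\subsection{Preliminaries}
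The $X_i$ are i.i.d.\ with density $f$, and the errors are i.i.d.\ and independent of them. Put $g=F-m$ and $Z_i=F(X_i)-Y_i$. Let $\G_L$ be the class of functions on $\R^p$ whose gradient is $L$-Lipschitz in the Euclidean norm.

\begin{assumption}\label{as:F}
The predictor $F$ is fixed, known and differentiable at $x$, and $g\in\G_L$.
\end{assumption}

Inference on $(m(x),\nabla m(x))$ is then equivalent to inference on $(g(x),\nabla g(x))$. The case $F=0$ is conventional regression. Assumption \ref{as:F} is in force throughout.

Suppose that $f\le f_0$, and let $V_p$ be the volume of the unit ball. Define $\rho\le R$ by
\begin{equation}\label{equ:radii}
nf_0V_p\rho^p=1,\qquad \Big(\frac R\rho\Big)^p=1+\frac{\sigma^2}{L^2R^4}.
\end{equation}
At density $f_0$, a ball of radius $\rho$ holds one label on average. A ball of radius $R$ holds enough labels to reduce the noise to the size of the curvature bias.

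\begin{assumption}\label{as:f}
$f\le f_0$ everywhere, and $f=f_0$ on the ball $B(x,10R)$.
\end{assumption}

Fix $\alpha\in(0,1/2)$. A confidence set is \emph{conditionally honest} if, at every design, it has conditional coverage at least $1-\alpha$ for all $g\in\G_L$. This is the requirement in \cite{ak18,iw}. It is \emph{marginally honest} if the same bound holds after averaging over the design.

Let $D_0^{\rm c}$ be the infimum of the numbers $D$ such that, at the observed design, some conditionally honest set for $m(x)$ always has diameter at most $D$. Define $D_1^{\rm c}$ in the same way for $\nabla m(x)$. Let $D_0^{\rm m}$ and $D_1^{\rm m}$ be the corresponding nonrandom quantities for marginally honest sets.

Procedures may be randomized and may use $F,f,L,\sigma$. An independent unlabeled sample is only a source of randomization, so all lower bounds hold for every unlabeled sample size. Limits are taken as $p\to\infty$, and everything except $\alpha$ may depend on $p$.

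\subsection{Local Prediction-Powered Estimator}
Let $\hat g_s(y)=\sum_iw_i(y,s)Z_i$ be the value at $y$ of the least squares affine fit to the $Z_i$ with $X_i\in B(y,s)$. Then $\hat g_s(x)$ is the first component of the rectifier of \cite{gu} for the uniform kernel. We estimate $m(x)$ by $F(x)-\hat g_s(x)$. In \cite{gu} the term $F(x)$ is replaced by a local linear fit to $F$ on unlabeled data. The two versions agree for affine $F$, and otherwise ours avoids the error of smoothing $F$.

\begin{theorem}\label{thm:ppi}
Under Assumption \ref{as:f}, let $h=p^{10/p}R$. With probability tending to one, the design is such that
\begin{equation}\label{equ:CI}
F(x)-\hat g_h(x)\pm\Big(\tfrac12Lh^2+z_{1-\alpha/2}\,\sigma\|w(x,h)\|_2\Big)
\end{equation}
has conditional coverage at least $1-\alpha$ for all $g\in\G_L$, and length $(1+o(1))LR^2$.
For any bandwidth $s\in[p^{10/p}\rho,3R]$, a marginally honest interval of fixed length centered at $F(x)-\hat g_s(x)$ has length at least $(1-o(1))LR^2$.
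\end{theorem}

\subsection{Functions Hidden by the Design}
The next theorem is the main construction. It holds for every $p$ and $n$.

\begin{theorem}\label{thm:hidden}
Suppose that $f\le f_0$. Let $a>0$, and let $v\in\R$ and $\xi\in\R^p$ satisfy $2|v|+|\xi|^2\le a^2$. With probability at least $1-(6p+16)(a/\rho)^p$ there is a function $g\in\G_1$ with
\[
g(x)=v,\qquad \nabla g(x)=\xi,\qquad g(X_1)=\dots=g(X_n)=0,\qquad \sup|g|\le16^{2/p}a^2/2 .
\]
\end{theorem}

The threshold $a=\rho$ is sharp. If $x$ lies in the convex hull of the labels in $B(x,a)$, then Taylor's formula gives $|g(x)|\le a^2/2$ for every $g\in\G_1$ vanishing at them. For a uniform design this already happens at $a=p^{10/p}\rho$, by Lemma \ref{lem:weights}.

As a first consequence, letting the size of the set depend on the labels gains little, even when the predictor is perfect.

\begin{theorem}\label{thm:volume}
Suppose that $f\le f_0$, let $a>0$, and put $q=(1-\alpha)\{1-(6p+16)(a/\rho)^p\}$. If $\mathcal C_0$ and $\mathcal C_1$ are conditionally honest for $m(x)$ and $\nabla m(x)$, then at $m=F$,
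\[
\E\vol(\mathcal C_0)\ge qLa^2,\qquad \E\vol(\mathcal C_1)\ge qV_p(La)^p .
\]
\end{theorem}

\subsection{Confidence Sets with Conditional Coverage}

\begin{theorem}\label{thm:cond}
Under Assumption \ref{as:f}, suppose that $\rho/R\to t\in[0,1]$. Then, up to $o_P(1)$ terms,
\begin{align*}
\max\Big\{t^2,\ 1-\tfrac12\big(1-t/\sqrt2\big)^2\Big\}&\le\frac{D_0^{\rm c}}{LR^2}\le1-\tfrac12(1-t)^2,\\
\max\big\{t^2,\ \tfrac12\big\}&\le\Big(\frac{D_1^{\rm c}}{2LR}\Big)^2\le1-\tfrac12(1-t)^2 .
\end{align*}
In particular, the interval \eqref{equ:CI} is asymptotically shortest if and only if $t=1$. In that case $D_0^{\rm c}\sim LR^2$ and $D_1^{\rm c}\sim2LR$ in probability.
\end{theorem}

The bounds match at $t=1$ and at $t=0$. The upper bound for the gradient is attained by a polytope, in the spirit of polyhedral estimates \cite{jn}. No region of the form used in \cite{gu} can attain it when $t>0$, by the following result.

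\begin{theorem}\label{thm:linear}
Suppose that $f\le f_0$, and fix $\eta\in(0,1/4)$. With probability tending to one, every estimator $T$ that is affine in $Y_1,\dots,Y_n$, with coefficients depending arbitrarily on $F$ and the covariates, satisfies
\[
\sup_{g\in\G_L}\big|\E(T\mid\text{covariates})-\nabla m(x)\big|\ge p^{1/4-\eta}L\rho .
\]
\end{theorem}

This covers every kernel, bandwidth and polynomial degree, as well as the high-dimensional rectifier of \cite{gu}. A conditionally honest region $T+S$, with $S$ determined by the covariates, has diameter at least twice this bound. Indeed, under $g$ and $-g$ the errors are Gaussian with the same covariance, and $S$ must reach both medians along the line joining their means.

\subsection{Marginal Coverage and Bias Correction}
The function in Theorem \ref{thm:hidden} depends on the design, so it does not constrain marginally honest sets. These can be strictly smaller.

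\begin{theorem}\label{thm:marg}
Under Assumption \ref{as:f}, $D_0^{\rm m}\sim LR^2/2$ and $D_1^{\rm m}\sim\sqrt2\,LR$.
\end{theorem}

The optimal length is approached by extrapolating from two nearby bandwidths:
\begin{equation}\label{equ:extrap}
(1+\mu)\,\hat g_h(x)-\mu\,\hat g_{(1+\tau)h}(x),\qquad \mu=\frac{1-\tau}{2\tau},\qquad \tau>0\text{ small}.
\end{equation}
This is a generalized jackknife \cite{ss} that removes only part of the bias. By Theorems \ref{thm:cond} and \ref{thm:marg}, $D_0^{\rm c}/D_0^{\rm m}\to1$ if and only if $t=0$. When $t=1$, Theorem \ref{thm:volume} and the isodiametric inequality show that the marginal gradient region has at most $2^{-p/2+o(p)}$ times the expected volume, at $m=F$, of any conditionally honest region.

\subsection{A Criterion for the Predictor}
Gu and Xia ask for a criterion for a good predictor. For a predictor with a uniform error guarantee there is an exact one.

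\begin{theorem}\label{thm:delta}
Under Assumption \ref{as:f}, suppose that $\rho/R\to1$, and restrict $\G_L$ by $\sup|F-m|\le\delta$ with $\delta>0$ known. Then, in probability,
\[
D_0^{\rm c}\sim\min\{2\delta,LR^2\},\qquad D_1^{\rm c}\sim2\min\{\sqrt{2L\delta},LR\}.
\]
\end{theorem}

To first order, the labels add nothing when $\delta\le LR^2/2$, and the guarantee adds nothing when $\delta\ge LR^2/2$.

\section{Numerical Illustration}\label{sec:num}
Let the design be uniform on the unit cube, let $x$ be its center, and fix $\sigma,L>0$. Assumption \ref{as:f} holds once $n\ge(Cp)^{p/2}$ for a suitable constant $C$. Here $(R/\rho)^{p+4}\asymp\rho^{-4}$ and $\log(1/\rho)=p^{-1}\log n+O(\log p)$, so
\[
\log\frac R\rho=\frac{4\log n}{p(p+4)}+O\Big(\frac{\log p}p\Big).
\]
Hence $t=\exp(-4\lim\log n/p^2)$. The table evaluates the limits in Section \ref{sec:theo}, in units of $LR^2$. It is not a simulation.
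\begin{center}
\begin{tabular}{lccccc}
\toprule
$\lim\log n/p^2$ & $0$ & $0.072$ & $0.173$ & $0.347$ & $\infty$\\
$t$ & $1$ & $0.75$ & $0.5$ & $0.25$ & $0$\\
\midrule
Length of \eqref{equ:CI} & $1$ & $1$ & $1$ & $1$ & $1$\\
$D_0^{\rm c}$, upper bound & $1$ & $0.969$ & $0.875$ & $0.719$ & $0.5$\\
$D_0^{\rm c}$, lower bound & $1$ & $0.889$ & $0.791$ & $0.661$ & $0.5$\\
$D_0^{\rm m}$ & $0.5$ & $0.5$ & $0.5$ & $0.5$ & $0.5$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusions}\label{sec:con}
In the setting of Section \ref{sec:num} with $\log n=o(p^2)$, the room for improving local PPI is now known:
\begin{itemize}
\item The value interval cannot be shortened by any constant factor under conditional coverage. It can be shortened by exactly a factor of two under marginal coverage.
\item Under conditional coverage, the gradient region can be improved by an unbounded factor, down to diameter $2LR$. Marginal coverage allows a further factor of exactly $\sqrt2$.
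\end{itemize}
Two problems remain open:
\begin{itemize}
\item The exact conditional constants for $0<t<1$. Our bounds for the value differ there by less than $11\%$.
\item The analogue for higher smoothness, where our proof would need a substitute for Lemma \ref{lem:wells}.
\end{itemize}

\appendix
\section{Proof of Theorems}\label{app}
By translation and scaling we take $x=0$ and $L=1$. For Theorems \ref{thm:ppi}, \ref{thm:cond} and \ref{thm:marg} we also take $R=1$. Then $h=p^{10/p}\to1$ and
\[
\kappa:=\rho^{-p}=1+\sigma^2 .
\]
A ball of radius $s$ holds on average at most $\kappa s^p$ labels, with equality if it lies in $B(0,10)$.

\subsection{Proof of Theorem \ref{thm:ppi}}
\begin{lemma}\label{lem:weights}
Let $s\le3$, $k=\kappa s^p\ge p^{10}$ and $|y|\le5$. For large $p$, with probability at least $1-e^{-cp^2}$,
\[
w_i(y,s)=\frac{1+O(1/p)}k\,\mathbf 1\{X_i\in B(y,s)\}\quad\text{for all }i.
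\]
If $s$ is bounded away from zero, this holds simultaneously for all $|y|\le5$.
\end{lemma}
\begin{proof}
Put $\Phi(u)=(1,\sqrt{p+2}\,(u-y)/s)\mathbf 1\{u\in B(y,s)\}$ and $G(y)=k^{-1}\sum_i\Phi(X_i)\Phi(X_i)^T$. Then $\E G(y)=I$ and $|\Phi|^2\le p+3$. By Bernstein's inequality, an entry of $G(y)-I$ exceeds $p^{-3}$ in absolute value with probability at most $2e^{-ck/p^8}$. So $\|G(y)-I\|=O(p^{-2})$ with the stated probability. The claim follows from $w_i=k^{-1}e_1^TG(y)^{-1}\Phi(X_i)$.

For uniformity, apply this on an $sp^{-4}$-net of $B(0,5)$, which has $e^{O(p\log p)}$ points. With the same probability, each shell of radii $s(1\pm p^{-4})$ about a net point holds $O(kp^{-3})$ labels. Moving $y$ to its nearest net point then changes $G(y)$ by $O(p^{-2})$.
\end{proof}

Local linear weights satisfy $\sum_iw_i=1$ and $\sum_iw_iX_i=y$. On the event of the lemma they are nonnegative and $B(y,s)$ holds $(1+O(1/p))k$ labels. Therefore
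\begin{equation}\label{equ:basic}
\Big|\sum_iw_i(y,s)g(X_i)-g(y)\Big|\le\frac{s^2}2\quad(g\in\G_1),\qquad \|w(y,s)\|_2^2=\frac{1+O(1/p)}{\kappa s^p}.
\end{equation}

\begin{proof}[Proof of the theorem]
For $s=h$, \eqref{equ:basic} gives bias at most $h^2/2$ and variance $O(p^{-10})$. This proves the first claim.

For the second, pass to a subsequence along which $s$ converges. If the limit is below $1$, then $\kappa\ge p^{10}$, so $\sigma^2\sim\kappa$ and the variance is $(1+o(1))s^{-p}\to\infty$. Otherwise take $g(u)=|u|^2/2$. For each $\epsilon>0$, all but a vanishing fraction of the labels in $B(0,s)$ have norm at least $(1-\epsilon)s$, so the bias is $s^2/2-o_P(1)$. The error is at least the bias with probability at least $1/2-o(1)>\alpha$. Hence the half-length is at least $1/2-o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hidden}}
A \emph{jet} $(u,v,\xi)$ prescribes the value $v$ and the gradient $\xi$ at $u$. Its two centers and two weights are
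\[
c^\pm=u\pm\xi,\qquad W^\pm=2|\xi|^2\pm4v .
\]
A family of jets is \emph{compatible} if $|c_j^+-c_l^-|^2\ge W_j^++W_l^-$ for all members $j,l$. For $j=l$ this is an identity. Zero jets $(u,0,0)$ are always compatible with one another.

\begin{lemma}[\cite{wells,legruyer}; see also Theorem 3.4 of \cite{alm}]\label{lem:wells}
An arbitrary family of jets is interpolated by some $g\in\G_1$ if and only if it is compatible.
\end{lemma}
Expanding the square gives the form in which the condition is usually stated:
\[
v_j\le v_l+\tfrac12\ip{\xi_j+\xi_l}{u_j-u_l}+\tfrac14|u_j-u_l|^2-\tfrac14|\xi_j-\xi_l|^2 .
\]

We add the labels one at a time, each with value zero and a suitable gradient. A single set controls the process. For a finite compatible family $J$ with all weights in $[-2a^2,2a^2]$, define, with open balls,
\[
\Omega=\bigcup_{j\in J,\ \pm}B\Big(c_j^\pm,\sqrt{W_j^\pm+2a^2}\Big),\qquad r_\Omega(u)=2a-\operatorname{dist}(u,\Omega^c).
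\]

\begin{lemma}\label{lem:insert}
Let $r=r_\Omega(u)$. If $r\ge\sqrt2a$, then $(u,0,0)$ is compatible with $J$. If $a\le r<\sqrt2a$, then some jet $(u,0,\xi)$ with $a^2+|\xi|^2\le2a^4/r^2$ is compatible with $J$.
\end{lemma}
\begin{proof}
Translate so that $u=0$. Put $d=2a-r$ and $\Lambda=2a^2-r^2$, and choose $z\notin\Omega$ with $|z|=d$. For a center $c$ with weight $W$, put $\pi=W-|c|^2$. Write $(c,\pi)$ for the centers of sign $+$ and $(c',\pi')$ for those of sign $-$. We claim that
\begin{equation}\label{equ:three}
\pi+2\ip zc\le d^2-2a^2,\qquad \pi\le\Lambda,\qquad \pi+\pi'+2\ip c{c'}\le0,
\end{equation}
and that the first two inequalities also hold for $(c',\pi')$.

The first is $|z-c|^2\ge W+2a^2$, which holds since $z\notin\Omega$. The third is the compatibility of $J$. The second follows from $W\le2a^2$ if $|c|\ge r$. If $|c|<r$, the first gives $\pi\le2rd+d^2-2a^2=\Lambda$.

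The jet $(0,0,\xi)$ is compatible with $J$ exactly when
\begin{equation}\label{equ:constraints}
|\xi|^2-2\ip\xi c+\pi\le0\quad\text{and}\quad|\xi|^2+2\ip\xi{c'}+\pi'\le0
\end{equation}
for all centers. If $r\ge\sqrt2a$, then $\Lambda\le0$ and $\xi=0$ is a solution.

Now let $a\le r<\sqrt2a$, so that $0<\Lambda\le a^2$ and $d\le a$. We need a solution in the ball $r^2|\xi|^2\le a^2\Lambda$. By the minimax theorem, it suffices to solve each convex combination of \eqref{equ:constraints} in this ball. The inequalities \eqref{equ:three} are affine in $(c,\pi)$ and in $(c',\pi')$ separately, so they survive averaging. A convex combination therefore has the form $|\xi-y|^2\le Q$, where
\[
y=\theta c-\theta'c',\qquad Q=|y|^2-\theta\pi-\theta'\pi',\qquad \theta,\theta'\ge0,\quad\theta+\theta'=1,
\]
and the averaged pairs $(c,\pi),(c',\pi')$ satisfy \eqref{equ:three}. The first inequality there gives
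$|c|^2-\pi\ge|c+z|^2+2(a^2-d^2)$, and likewise for $(c',\pi')$. Using the third inequality in the expansion of $|y|^2$, we get
\[
Q\ge\theta^2(|c|^2-\pi)+\theta'^2(|c'|^2-\pi')\ge a^2-d^2\ge0 .
\]
The shortest solution has norm $\beta=(|y|-\sqrt Q)_+$. We may assume $\beta>0$. Then
\[
\beta^2+2\beta\sqrt Q=|y|^2-Q\le\Lambda ,
\]
and in particular $\beta\le a$. Since $r-a=a-d$ and $r^2-a^2\le a^2$,
\[
(r^2-a^2)^2\le a^2(a-d)(r+a)\le4a^2(a^2-d^2)\le4a^2Q .
\]
Hence $r^2\beta^2\le a^2\beta^2+2a\beta^2\sqrt Q\le a^2(\beta^2+2\beta\sqrt Q)\le a^2\Lambda$.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $V=V_p(2a)^p$. Start from the single jet $(0,v,\xi)$. Its weights lie in $[-2a^2,2a^2]$, so $\vol(\Omega)\le2V$. Repeat the following step.
\begin{enumerate}
\item Select the smallest index $i$, not yet inserted, with $r_\Omega(X_i)<\sqrt2a$. If there is none, stop with success.
\item If $r_\Omega(X_i)<a$, stop with failure. Otherwise take the compatible jet $(X_i,0,\xi_i)$ with the shortest $\xi_i$.
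\item If inserting this jet would make $\vol(\Omega)>4V$, stop with failure without inserting it. Otherwise insert it.
\end{enumerate}
By Lemma \ref{lem:insert}, an inserted jet has weights in $[0,2a^2]$, and its two balls have radius at most $2a^2/r_\Omega(X_i)$. Define the nonincreasing function
\[
\psi(r)=1\ \ (r<a),\qquad \psi(r)=(a/r)^p\ \ (a\le r<\sqrt2a),\qquad \psi(r)=0\ \ (r\ge\sqrt2a).
\]
Let $\psi_i=\psi(r_\Omega(X_i))$ at the moment $i$ is selected, and $\psi_i=0$ if $i$ is never selected. Inserting $i$ adds at most $2V\psi_i$ to the volume. Either kind of failure therefore implies $\sum_i\psi_i\ge1$.

Let $\Omega_i$ be the final set when the procedure is run without the index $i$. It is independent of $X_i$, and $\vol(\Omega_i)\le4V$. The two runs agree until $i$ is selected, so $\Omega\subset\Omega_i$ at that moment. Consequently $\psi_i\le\psi(r_{\Omega_i}(X_i))$.

Consider any open $\Omega$ with $\vol(\Omega)\le4V$, and put $E_s=\{r_\Omega<s\}$ for $a\le s\le\sqrt2a$. Then $E_s+B(0,2a-s)\subset\Omega$. If $E_s$ is nonempty, the Brunn--Minkowski inequality gives
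\begin{equation}\label{equ:BM}
\big(\vol(E_s)/V_p\big)^{1/p}\le s+2a(4^{1/p}-1)\le(2\cdot4^{1/p}-1)s\le16^{1/p}s .
\end{equation}
Integrating over the level sets of $\psi$,
\[
\int\psi(r_\Omega(u))\,du\le16V_pa^p\int_0^1\min\{1/\lambda,2^{p/2}\}\,d\lambda\le(6p+16)V_pa^p .
\]
By Markov's inequality, the probability of failure is at most $nf_0(6p+16)V_pa^p=(6p+16)(a/\rho)^p$.

On success, add the zero jet at every point outside $E_{\sqrt2a}$. This covers all labels not inserted, and the family remains compatible by Lemma \ref{lem:insert}. Lemma \ref{lem:wells} gives the required $g$.

Finally, $g$ has bounded support, so $|g|$ attains its maximum at a point $u$ with $\nabla g(u)=0$. By \eqref{equ:BM} there is a zero jet at some $u'$ with $|u-u'|\le16^{1/p}\sqrt2a$. Compatibility gives $4|g(u)|\le|u-u'|^2$, which is the stated bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:volume}}
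\begin{proof}
Fix $|v|\le a^2/2$ and $\xi=0$. On the event of Theorem \ref{thm:hidden}, the labels have the same conditional law under $m=F$ and under $m=F-g$. So at $m=F$, the set $\mathcal C_0$ contains $F(0)-v$ with probability at least $q$. Integrate over $v$, as in \cite{pratt}. For $\mathcal C_1$, take $v=0$ and integrate over $|\xi|\le a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cond}}\label{app:cond}
\begin{proof}
\emph{Step 1: two-point bounds.} Suppose that the laws under $g$ and $-g$ are at total variation distance below $1-2\alpha$. An honest set then contains both targets with positive probability. So $D_0\ge2|g(0)|$ and $D_1\ge2|\nabla g(0)|$.

Fix $\epsilon\in(0,1)$ and put $r_0=1-\epsilon$. Apply Theorem \ref{thm:hidden} with $a=r_0\rho$ to $(v,\xi)=(a^2/2,0)$ and to $(v,\xi)=(0,ae_1)$. This gives $D_0^{\rm c}\ge a^2$ and $D_1^{\rm c}\ge2a$ with probability tending to one. Letting $\epsilon\downarrow0$ proves the two lower bounds $t^2$.

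The conditional total variation distance also tends to zero in probability if the values $g(X_i)$ are bounded by a constant and only $o_P(\kappa)$ of them are nonzero. Indeed, if $\sigma\ge1$, then $\kappa\le2\sigma^2$ and $\sum_ig(X_i)^2/\sigma^2=o_P(1)$. If $\sigma<1$, then $\kappa<2$, and all the values vanish with probability tending to one.

Now take either of the two jets above with $a=r_0/\sqrt2$, together with the zero jets outside $B(c^+,r_0)\cup B(c^-,r_0)$. This family is compatible. Its interpolant is bounded by $4$, by Taylor's formula at the origin, and is nonzero at no more than $2\kappa r_0^p$ labels on average. This gives the lower bound $1/2$ in both lines of the theorem. These two functions do not depend on the design.

\emph{Step 2: the remaining lower bound.} Put $b_0=r_0\rho/\sqrt2$, and define $a$ by $2a^2=(r_0+b_0)^2-2b_0^2$. Then $b_0\le a\le1$ and
\[
a^2=r_0^2\big\{1-\tfrac12(1-\rho/\sqrt2)^2\big\}.
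\]
For $r_0\le r\le\sqrt2a$, let $b(r)\in[0,b_0]$ solve $r+b=\sqrt{2a^2+2b^2}$. Put $b(r)=0$ for larger $r$. Both $b(r)$ and $rb(r)$ are nonincreasing, because $\sqrt{2a^2+2b^2}-b$ decreases and $b\sqrt{2a^2+2b^2}-b^2$ increases on $[0,a]$.

Give a label $u=re$, with $|e|=1$ and $r\ge r_0$, the jet $(u,0,-be)$, where $b=b(r)$. Its centers are $c^\pm=(r\mp b)e$. It is compatible with $(0,a^2/2,0)$, since $(r+b)^2\ge2a^2+2b^2$ and $b\le a$.

Consider a second label $u'=r'e'$ with $r'\ge r$, so that $b'=b(r')\le b$. If $b=0$, the two jets are compatible. Let $b>0$. Since $\sqrt{2a^2+2\beta^2}-\sqrt{2b^2+2\beta^2}$ is nonincreasing in $\beta$,
\[
r'+b'-\sqrt{2b^2+2b'^2}\ge\sqrt{2a^2+2b^2}-2b=r-b .
\]
This proves one of the two compatibility conditions. Suppose that the other fails:
\[
|(r+b)e-(r'-b')e'|^2<2b^2+2b'^2 .
\]
Then $|u-u'|\le4b$. We claim that also $r'\sin\vartheta<\sqrt2b$, where $\vartheta$ is the angle between $e$ and $e'$. This is immediate if $b'=0$. If $b'>0$, then $r+b\ge r'+b'$, so the left side is at least $4b'^2+(r'^2-b'^2)\sin^2\vartheta$. Since $b\le r'$,
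\[
(r'^2-b'^2)\sin^2\vartheta<2(b^2-b'^2)\le2b^2(r'^2-b'^2)/r'^2,
\]
which proves the claim. Thus $u'$ lies in a cylinder, determined by $u$, of volume $O(\sqrt p)V_p(\sqrt2b)^p$.

Discard every label with $r<r_0$, and every label with $b>0$ whose cylinder contains another label. Since $\sqrt2\,rb(r)\le r_0^2\rho$ and $\kappa\rho^p=1$, the expected number discarded is at most
\[
\kappa r_0^p+O(\sqrt p)\,\kappa^2\int_{r_0}^{\sqrt2a}\big(\sqrt2\,b(r)\big)^p\,p\,r^{p-1}\,dr=O(p^{3/2})\,\kappa r_0^p=o(\kappa).
\]
The remaining jets and $(0,a^2/2,0)$ are interpolated by some $g\in\G_1$. The discarded labels lie in $B(0,\sqrt2)$, where $|g|\le2$. Step 1 gives $D_0^{\rm c}\ge a^2$ with probability tending to one. Let $\epsilon\downarrow0$.

\emph{Step 3: upper bound for the value.} Let $\tau\in(0,1)$ and $\mu=(1-\tau)/(2\tau)$. If $\varphi'$ is Lipschitz and $\varphi(0)=\varphi'(0)=0$, Taylor's formula gives
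\begin{equation}\label{equ:peano}
\begin{split}
|(1+\mu)\varphi(1)-\mu\varphi(1+\tau)|
&\le\|\varphi''\|_\infty\Big(\int_0^1\Big|\frac{1+\tau}2-s\Big|\,ds+\frac{\mu\tau^2}2\Big)\\
&=\frac{1+\tau}4\,\|\varphi''\|_\infty .
\end{split}
\end{equation}
Suppose that $t<1$, and fix $\tau\in(t,1)$. Then $\kappa\tau^p\ge p^{10}$ for large $p$. We work on the simultaneous event of Lemma \ref{lem:weights} for the radii $\tau$ and $h$. For $|y|\le2$, put $y_i=y+(1+\tau)(X_i-y)$ and
\[
T(y)=\sum_iw_i(y,h)\big\{(1+\mu)Z_i-\mu\,\hat g_\tau(y_i)\big\}.
\]
This estimator reproduces affine functions, so we may subtract from $g$ its tangent plane at $y$. Apply \eqref{equ:peano} to $\varphi(s)=g(y+s(X_i-y))$ and \eqref{equ:basic} to $\hat g_\tau(y_i)$. The bias is at most
\[
\frac{(1+\tau)h^2}4+\frac{\mu\tau^2}2=\frac12\Big\{1-\frac12(1-\tau)^2\Big\}+o(1).
\]
A given $Z_j$ enters $\hat g_\tau(y_i)$ only if $X_i$ is within distance $\tau$ of $y+(X_j-y)/(1+\tau)$. At most $2\kappa\tau^p$ indices $i$ with $w_i(y,h)\ne0$ have this property. So every coefficient of $T(y)$ is $O(1/(\kappa h^p))$. The absolute values of the coefficients sum to at most $1+2\mu$, so the variance is $O(p^{-10})$.

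Consequently, for every fixed $M\in(0,2]$ with $M^2>1-\frac12(1-t)^2$, there is a choice of $\tau$ for which, given the design,
\begin{equation}\label{equ:tail}
\mathbb P\{|T(y)-g(y)|>M^2/2\}\le e^{-cp^2}\qquad(|y|\le2,\ g\in\G_1).
\end{equation}
If $t=1$, the same holds for $T=\hat g_h$, by \eqref{equ:basic}. Taking $y=0$ gives $D_0^{\rm c}\le M^2$.

\emph{Step 4: upper bound for the gradient.} Fix $\eta\in(0,M)$, and let $\Gamma$ be an $\eta$-net of the sphere of radius $M$, with $e^{O(p)}$ points. Put
\[
\mathcal C=\big\{\xi:\ |2\ip\xi y-T(y)+T(-y)|\le2M^2\text{ for all }y\in\Gamma\big\}.
\]
On $\Gamma$ we have $|g(y)-g(-y)-2\ip{\nabla g(0)}y|\le M^2$. By \eqref{equ:tail} and a union bound, $\mathcal C$ contains $\nabla g(0)$ with probability tending to one, uniformly over $\G_1$. If $\xi,\xi'\in\mathcal C$, then $|\ip{\xi-\xi'}y|\le2M^2$ on $\Gamma$, so $|\xi-\xi'|\le2M^2/(M-\eta)$. Let $\eta\downarrow0$ and $M^2\downarrow1-\frac12(1-t)^2$.
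\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}
The last step averages over directions, as in the classical lower bound for the projection constant of Euclidean space \cite{grunbaum}.

\begin{proof}
Scale so that $\rho=1$. Write the implied estimator of $\nabla g(0)$ as $A_0+\sum_iA_iZ_i$ with $A_i\in\R^p$. Since $\G_1$ is symmetric, its worst-case bias is at least
\[
B=\sup_{g\in\G_1}\Big|\sum_iA_ig(X_i)-\nabla g(0)\Big|.
\]
Put $H=p^{1/4}$ and $s=p^{-\eta/4}$, and fix an integer $k>1+1/\eta$. Join two labels in $B(0,H)$ if their distance is less than $2s$. The expected number of trees on $k$ labels is at most $k^{k}H^p(2s)^{p(k-1)}\to0$. So with probability tending to one, every component has fewer than $k$ labels, and no label lies in $B(0,s)$. We work on this event and suppose that $B<p^{1/4-\eta}$.

Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. Put $\chi(u)=\chi_0(|u|^2/H^2)$. The function $u_j\chi(u)$ has gradient $e_j$ at the origin and Hessian of norm $O(1/H)$. So $|\sum_iA_iX_{ij}\chi(X_i)-e_j|=O(B/H)=o(1)$, uniformly in $j$. Summing the $j$th coordinates over $j$ gives
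\begin{equation}\label{equ:trace}
\sum_i\chi(X_i)\ip{A_i}{X_i}\ge p/2 .
\end{equation}

For a component $C$, put $\zeta_C(u)=1-\prod_{i\in C}\{1-\chi_0(|u-X_i|^2/s^2)\}$. These functions have disjoint supports that avoid the origin, and $\zeta_C=1$ on $C$. Let $P_C$ be the orthogonal projection onto a $k$-dimensional subspace containing $C$. For $\gamma\in\R^p$ define
\[
g_\gamma(u)=\frac{c\,s^2}H\,\chi(u)\sum_C\zeta_C(u)\ip{P_C\gamma}u\,\mathbf 1\{|P_C\gamma|\le1\}.
\]
The gradient and Hessian of $\zeta_C$ are $O(k/s)$ and $O(k^2/s^2)$. The linear factor is $1$-Lipschitz and is bounded by $H$ where $\chi\ne0$. Hence $g_\gamma\in\G_1$ for a small constant $c=c(k)$, and $\nabla g_\gamma(0)=0$.

Let $\gamma\sim N(0,I_p)$. By rotational symmetry,
\[
\E\big[\gamma\,\ip{P_C\gamma}{X_i}\mathbf 1\{|P_C\gamma|\le1\}\big]=c_kX_i\qquad(i\in C),
\]
where $c_k>0$ depends only on $k$. By \eqref{equ:trace},
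\[
\sqrt p\,B\ge\E\Big\langle\gamma,\sum_iA_ig_\gamma(X_i)\Big\rangle\ge\frac{c\,c_ks^2p}{2H}.
\]
So $B\ge\frac12c\,c_k\,p^{1/4-\eta/2}$, which is a contradiction for large $p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:marg}}
\begin{proof}
For the lower bounds, use the two design-independent functions from the end of Step 1 in Appendix \ref{app:cond}. For them, the marginal total variation distance is the mean of the conditional one, and so tends to zero. Thus $D_0^{\rm m}\ge\frac12-o(1)$ and $D_1^{\rm m}\ge\sqrt2-o(1)$.

For the upper bounds, fix $\tau\in(0,1)$, and let $T(y)$ be \eqref{equ:extrap} with $y$ in place of $x$, where $|y|\le2$. Subtract from $g$ its tangent plane at $y$, so that $|g|\le5$ on both windows. Fix $\epsilon>0$ and $s\in\{h,(1+\tau)h\}$. By Lemma \ref{lem:weights}, Bernstein's inequality and the Gaussian tail bound, $\hat g_s(y)$ is within $\epsilon$ of the mean of $g$ over $B(y,s)$, except with probability $e^{-cp^2}$.

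With $U$ uniform on $B(0,h)$, the corresponding combination of the two means is
\[
\E\big[(1+\mu)g(y+U)-\mu\,g(y+(1+\tau)U)\big].
\]
By \eqref{equ:peano}, its absolute value is at most $(1+\tau)h^2/4$. Taking $\tau$ and then $\epsilon$ small, we obtain \eqref{equ:tail} marginally for any fixed $M\in(1/\sqrt2,2]$. This gives $D_0^{\rm m}\le M^2$, and Step 4 gives $D_1^{\rm m}\le2M+o(1)$. Let $M\downarrow1/\sqrt2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:delta}}
\begin{proof}
Without any labels, we know that $|g(0)|\le\delta$. With $\xi=\nabla g(0)$, we also have $2\delta\ge g(\xi)-g(-\xi)\ge|\xi|^2$. Together with Theorem \ref{thm:cond}, these give the upper bounds.

For the lower bounds, apply Theorem \ref{thm:hidden} as in Step 1 of Appendix \ref{app:cond}, with $a^2=(1-\epsilon)\min\{2\delta,\rho^2\}$. The resulting functions satisfy $\sup|g|\le16^{2/p}a^2/2\le\delta$ for large $p$. So $D_0^{\rm c}\ge a^2$ and $D_1^{\rm c}\ge2a$ with probability tending to one. Let $\epsilon\downarrow0$.
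\end{proof}

\end{document}
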